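# First-Order Single-Layer Recurrent Networks of Linear Size Implement All Finite State Machines If and Only If Their Continuous Activation Function Is Not a Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many units a first-order single-layer recurrent neural network (SLRNN) needs to implement an $n$-state finite state machine (FSM), in the worst case over all finite input alphabets. The network has real weights, locally encoded inputs and an affine read-out, and it makes one step per symbol. For exact tracking of the state, $2n$ units suffice with any continuous non-polynomial activation function, and $n$ suffice if the function is also real-analytic. The sigmoid needs at least $n/2$. With a polynomial activation function of fixed degree $d\ge2$, the number of units is $\Theta(n^{d/(d-1)})$, and for $d=2$ it lies between $(n-1)^2$ and $n(n-1)$. If only the sign of one output must be correct, polynomials still need $\Omega(n^{1+1/(2d-2)})$ units, and quadratics need $\Omega(n^2)$.

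## 1 Introduction

Minsky (1967) implemented an FSM with $n$ states and $m$ input symbols in a first-order recurrent layer of $mn$ threshold units. Goudreau *et al.* (1994) showed that $n$ units are enough if second-order connections are allowed. Alquézar and Sanfeliu (1995) explained the difference by writing the transitions as a linear system, the FS-SLRNN model, whose matrix is rank-deficient in the first-order case. They extended the $mn$-unit construction to activation functions that satisfy a three-point condition, and they left open the size of the smallest network.

First-order constructions with $mn$ units are also known for sigmoids (Kremer 1995; Carrasco *et al.* 2000) and for rectifiers (Korsky and Berwick 2019). The last authors suggested that this size is optimal. With several layers of threshold units per input symbol, the size drops to $O(mn^{3/4})$ (Alon *et al.* 1991) and to $O(m\sqrt n)$ (Indyk 1995; Horne and Hush 1996; see Svete and Cotterell 2023 for general $m$). All of these bounds grow with the alphabet. Quadratic activation functions have been used to compose group elements in recurrent networks (Marchetti *et al.* 2026), but we know of no earlier superlinear lower bound for them.

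In this paper the alphabet is unrestricted, and we ask how the size depends on the activation function. We first show that a fixed layer can interpolate arbitrary bounded data by changing only its biases (Section 2). As a result, a first-order sigmoid SLRNN with real weights tracks any FSM exactly with $n$ units, the size of the second-order construction (Sections 3.1 and 3.2). The main lower bound shows that no polynomial allows linear size, and it gives the optimal exponent of exact tracking for every degree $d\ge2$ (Section 3.3). Stability and the insertion of rules are treated in Section 4.

The resulting characterization parallels the theorem of Leshno *et al.* (1993) on universal approximation by feed-forward networks. There, polynomials fail at every size. Here, every polynomial of degree at least 2 can implement every FSM, and it is the growth of the size that separates the two classes.

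## 2 Exact Representation of Finite State Machines in First-Order SLRNNs

### 2.1 Basic definitions and background

An FSM has a finite alphabet $I$, states $S=\{1,\dots,n\}$ with $n\ge2$, a start state, and a transition function $\delta:I\times S\to S$. A first-order SLRNN with $N$ units and activation function $g:\mathbb R\to\mathbb R$ starts from a fixed vector $y^0\in\mathbb R^N$ and computes

$$y^t=g\big(Wy^{t-1}+b(a_t)\big),\tag{1}$$

where $a_t$ is the $t$-th symbol and $g$ acts on each coordinate. The vector $b(a)$ collects the input weights and the biases. With local (one-hot) input encoding, the vectors $b(a)$ can be chosen independently. Every other input encoding also leads to (1), so our lower bounds cover all of them.

Let $q_t$ be the state of the FSM at time $t$. We use two notions of implementation, each required for all input strings.

- The network **tracks** the FSM if there are an affine map $L:\mathbb R^N\to\mathbb R^r$, for some $r$, and distinct codes $z_1,\dots,z_n\in\mathbb R^r$ such that $L(y^t)=z_{q_t}$.
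- Given a set of accepting states, the network **recognizes** the FSM if there is an affine function $o$ such that $o(y^t)\ge0$ exactly when $q_t$ accepts. It does so with **spread** $\rho$ if $o(y^t)\in[1,\rho]$ at accepting states and $o(y^t)\in[-\rho,-1]$ at the others. Recognition with no such requirement is said to have spread $\infty$.

An FS-SLRNN model, with or without split states, whose output layer reports the original state tracks the FSM. Our definitions also admit networks that visit infinitely many vectors. Let $N_g(n)$ be the least $N$ such that every $n$-state FSM, over every finite alphabet, is tracked with at most $N$ units. "Analytic" means real-analytic on all of $\mathbb R$.

As an example, take the odd-parity recognizer and the sigmoid $g(\sigma)=1/(1+3^{-\sigma})$ considered by Alquézar and Sanfeliu (1995). For a state $z\in\{0,1\}$ and an input $x\in\{0,1\}$, put

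$$y_1=g(z+x),\qquad y_2=g(z+x-2),\qquad L(y)=10(y_1-y_2)-4 .$$

For $z+x=0,1,2$, the difference $y_1-y_2$ equals $2/5,\,1/2,\,2/5$, so $L(y)$ is the new parity. Feeding back $z=L(y)$ gives a network of the form (1) with two units, where Minsky's method uses four.

### 2.2 Interpolation by means of the biases

Ordinary neural interpolation adapts the output weights to the data (Pinkus 1999). That is not available in (1), because a symbol can change only the biases. Williams *et al.* (2024) obtained approximation by biases alone in very wide random networks. We need exact values and few units.

Call $z_1,\dots,z_n\in\mathbb R^r$ **$k$-independent** if the linear map

$$\Lambda\varphi=(\varphi(z_1),\dots,\varphi(z_n))$$

sends the polynomials of degree at most $k$ onto $\mathbb R^n$. Throughout this subsection, the points are $k$-independent, and $g$ is continuous and is not a polynomial of degree at most $k$. For $\lambda\in\mathbb R^r$ and $\beta\in\mathbb R$, write

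$$\gamma(\lambda,\beta)=\Lambda\big[z\mapsto g(\lambda\cdot z+\beta)\big],\qquad \mathbf 1=\Lambda[z\mapsto1].$$

The first lemma adapts the differentiation argument of Leshno *et al.* (1993).

**Lemma 1.** *The chords $\gamma(\lambda,\beta)-\gamma(\lambda,\beta')$ span $\mathbb R^n$.*

*Proof.* Let $\alpha$ be orthogonal to all the chords, so that $\alpha\cdot\gamma(\lambda,\beta)$ does not depend on $\beta$. This property is preserved when $g$ is convolved with a smooth function of compact support. Since $g$ is a locally uniform limit of such convolutions, one of them is not a polynomial of degree at most $k$. We may therefore assume that $g$ is smooth.

Differentiate once in $\beta$, and then in $\lambda$ according to a multi-index $\nu$. At $\lambda=0$ this gives

$$g^{(|\nu|+1)}(\beta)\;\alpha\cdot\Lambda[z^\nu]=0\quad\text{for all }\beta.$$

For $|\nu|\le k$, the first factor is not identically zero. Hence $\alpha$ is orthogonal to the image of every polynomial of degree at most $k$, and $\alpha=0$. □

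We shall use the following result (Banakh *et al.* 2018, Theorem 4). If $K_1,\dots,K_n\subset\mathbb R^n$ are compact and connected, each $K_i$ contains $0$ and a vector $e_i$, and the $e_i$ are linearly independent, then $K_1+\dots+K_n$ has non-empty interior. Passing from an open set of outputs to arbitrary outputs by subtraction and scaling is a known device in the study of memory capacity (e.g. Madden and Thrampoulidis 2024).

**Lemma 2.** *Let $T>0$. Put $B=n$ if $g$ is analytic, and $B=2n$ otherwise. There are $\lambda_1,\dots,\lambda_B\in\mathbb R^r$ and $w_0,\dots,w_B\in\mathbb R$ such that, for every $x\in[-T,T]^n$, the equation*

$$w_0\mathbf 1+\sum_{i=1}^{B}w_i\,\gamma(\lambda_i,\beta_i)=x\tag{2}$$

*has a solution $\beta\in\mathbb R^B$.*

*Proof.* It is enough that the values of the left side cover a neighborhood of $0$, since all the $w_i$ can then be multiplied by a large constant.

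For continuous $g$, choose $n$ linearly independent chords by Lemma 1. Let $K$ be the sum of the $n$ arcs $\beta\mapsto\gamma(\lambda_i,\beta)$ that join their endpoints. The result just quoted, applied to translates of the arcs, shows that $K$ has non-empty interior. Thus $K-K$ is a neighborhood of $0$. Take $w_0=0$ and use each $\lambda_i$ twice, with weights $1$ and $-1$.

For analytic $g$, write $\gamma_i=\gamma(\lambda_i,\beta_i)$ and consider these analytic functions of $(\lambda_i,\beta_i)_{i\le n}$:

- the determinant $\det(\gamma_1,\dots,\gamma_n)$;
- the $n$ determinants obtained from it by replacing one column with $\mathbf 1$;
- the determinant $\det(\partial_\beta\gamma_1,\dots,\partial_\beta\gamma_n)$.

By Lemma 1, the values of $\gamma$ span $\mathbb R^n$, and so do those of $\partial_\beta\gamma$. Also $\mathbf 1\neq0$. So none of these functions is identically zero, and by analyticity there is a point where none of them vanishes.

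At that point, Cramer's rule gives $\mathbf 1=\sum_iw_i\gamma_i$ with every $w_i\ne0$. Put $w_0=-1$. The left side of (2) is then zero, and its Jacobian with respect to $\beta$ is invertible. The inverse function theorem completes the proof. □

## 3 Size of First-Order SLRNNs for the Implementation of FSMs

### 3.1 A general construction

**Theorem 1.** *Let $k,r\ge1$ satisfy $\binom{r+k}{k}\ge n$. Let $g$ be continuous and not a polynomial of degree at most $k$. Then every $n$-state FSM is tracked by a first-order SLRNN with $2rn$ units, and with $rn$ units if $g$ is analytic. For any accepting set and any $\rho>1$, the same size suffices for recognition with spread $\rho$.*

*Proof.* The polynomials of degree at most $k$ in $r$ variables form a space of dimension $\binom{r+k}k$, whose dual is spanned by point evaluations. Hence $k$-independent codes $z_1,\dots,z_n$ exist. Such tuples are dense, because some minor of the evaluation matrix is a non-zero polynomial in their coordinates.

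Apply Lemma 2, with $T$ bounding all coordinates of the codes in absolute value. Take $r$ blocks of $B$ units, and define

$$L(y)_l=w_0+\sum_{i=1}^Bw_i\,y_{li},\qquad y^t_{li}=g\big(\lambda_i\cdot L(y^{t-1})+\beta_{li}(a_t)\big)\qquad(1\le l\le r).\tag{3}$$

Since $L$ is affine, this has the form (1). For each symbol $a$ and block $l$, choose the biases $\beta_{li}(a)$ to solve (2) with $x_q=(z_{\delta(a,q)})_l$. Then $L(y^{t-1})=z_q$ implies $L(y^t)=z_{\delta(a_t,q)}$. Solving (2) with constant targets gives a vector $y^0$ that represents the start state.

For recognition, use density to place the first coordinate of $z_q$ in $(1,\rho)$ if $q$ accepts, and in $(-\rho,-1)$ otherwise. Let $o$ be the first coordinate of $L$. □

In (3), the vector $y^t$ depends only on $(a_t,q_{t-1})$. The network therefore visits at most $mn+1$ vectors, and it solves the FS-SLRNN equations of the maximally-split machine exactly, over the reals. A Mealy output function with prescribed scalar codes costs one more block, again by Lemma 2.

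### 3.2 Non-polynomial activation functions

**Corollary 1.** *If $g$ is continuous and not a polynomial, then $N_g(n)\le2n$. If $g$ is also analytic, then $N_g(n)\le n$.*

*Proof.* Take $r=1$ and $k=n-1$ in Theorem 1. □

For lower bounds, let $F_n$ be the FSM that has one symbol for each map $f:S\to S$. State 1 is its start state and its only accepting state. The next theorem shows that the bound $n$ is best possible for the analytic class.

**Theorem 2.** *For $g(\sigma)=e^\sigma$ we have $N_g(n)=n$. For the sigmoid $1/(1+e^{-\sigma})$ we have $n/2\le N_g(n)\le n$. For the rectifier $\max(0,\sigma)$ we have $n/2\le N_g(n)\le2n$.*

*Proof.* Only the lower bounds remain. Let $N$ units track $F_n$. After composing $L$ with a suitable linear functional, we may assume that the codes form a set $Z$ of $n$ distinct reals and that $L(y)=v_0+\sum_iv_iy_i$. For each state $q$, fix a reachable vector $y$ that represents it, and put $u(q)=Wy$. Define $\Phi:\mathbb R^N\to\mathbb R^n$ by

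$$\Phi_q(b)=v_0+\sum_{i=1}^Nv_i\,g\big(u_i(q)+b_i\big).$$

Since $\Phi_q(b(f))=z_{f(q)}$, the image of $\Phi$ contains $Z^n$.

For the exponential, $\Phi$ is affine in $(e^{b_1},\dots,e^{b_N})$. The affine span of $Z^n$ is $\mathbb R^n$, so $N\ge n$.

For the sigmoid, put $t_i=e^{-b_i}$. The $n^n$ products $\prod_q\Phi_q^{j_q}$ with $0\le j_q<n$ are linearly independent, because the corresponding monomials are independent on $Z^n$. Multiply them by the positive function $\prod_{q,i}(1+e^{-u_i(q)}t_i)^{n-1}$. They become polynomials of degree at most $n(n-1)$ in each $t_i$. Hence $n^n\le(n^2-n+1)^N\le n^{2N}$.

For the rectifier, $\mathbb R^N$ splits into at most $(n+1)^N$ boxes on which $\Phi$ is affine. An affine subspace of dimension at most $N$ projects injectively onto some set of at most $N$ coordinates, so it contains at most $n^N$ points of $Z^n$. Hence $n^n\le(n(n+1))^N$. If $N\le(n-1)/2$, the right side is less than $\sqrt e\,n^{n-1}<n^n$, which is impossible. □

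The sigmoid bounds also hold for $\tanh$ and for $1/(1+3^{-\sigma})$, which differ from it by affine changes of argument and value.

### 3.3 Polynomial activation functions

The lower bounds of this subsection use only strings of length three. Let $\kappa_q$ be a symbol that sends every state to $q$. For $s\in\{-1,1\}^n$, let $\tau_s$ send a state $c$ to state 1 if $s_c=1$, and to state 2 otherwise. If the symbol $f$ acts as a map $f:S\to S$, the **test string** $\kappa_q\,f\,\tau_s$ ends in state 1 or 2, and it ends in the accepting state 1 exactly when $s_{f(q)}=1$.

Write $o(q,f,s)$ for the value of an affine function $o(y)=v_0+\sum_jv_jy_j$ after this string. A network *passes* a finite set of tests with spread $\rho$ if some $o$ satisfies

$$1\le s_{f(q)}\,o(q,f,s)\le\rho\tag{4}$$

on all of them. Recognition with spread $\rho$ implies (4). For $\rho=\infty$, this is seen by adding a small positive constant to $o$ and rescaling. Tracking implies (4) with $\rho=1$, since some affine function sends $z_1$ to $1$ and $z_2$ to $-1$.

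Let $g$ be a polynomial of degree $d$. Let $u(q)=Wy^1$ be the recurrent input after $\kappa_q$, and let $y(q,f)$ be the activation vector after $\kappa_qf$. Then

$$y_i(q,f)=\sum_{l=0}^d\frac{g^{(l)}(u_i(q))}{l!}\;b_i(f)^l .\tag{5}$$

With $W_j$ denoting the $j$-th row of $W$, we also have

$$o(q,f,s)=E_q(f)+p_s\big(y(q,f)\big),\tag{6}$$

where

$$E_q(f)=v_0+\sum_jv_j\,g\big(W_j\,y(q,f)\big),\qquad p_s(y)=\sum_jv_j\Big[g\big(W_jy+b_j(\tau_s)\big)-g(W_jy)\Big].$$

The leading terms cancel in each bracket, so $p_s$ has degree at most $d-1$. Associate with $f$ the vector

$$\xi(f)=\Big(\big(b_i(f)^l\big)_{i\le N,\;1\le l\le d},\;\big(E_q(f)\big)_{q\le n}\Big)\in\mathbb R^{dN+n}.\tag{7}$$

For $d\ge2$ and fixed $q$ and $s$, the output $o(q,f,s)$ is thus a polynomial of degree at most $d-1$ in $\xi(f)$.

The idea of the next theorem is to multiply one such polynomial for each state $q$. For exact outputs, the products span all $n^n$ dimensions of the space of functions of $f$. Their degree confines them to a space of dimension $(O(1+N/n))^{(d-1)n}$. The full proof also handles inexact outputs and reduces the alphabet to polynomial size.

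**Theorem 3.** *Let $g$ be a polynomial of degree $d\ge2$. Let $\ell\ge1$ be an integer, let $1\le\rho\le\infty$, and put $\mu=\max(n/\rho^2,\sqrt n)$. There is an $n$-state FSM with at most $\ell+3n$ symbols such that every first-order SLRNN that recognizes it with spread $\rho$ has*

$$N\;\ge\;\min\Big(\sqrt{\ell n},\;\tfrac1{89}\,n\,\mu^{1/(d-1)}\Big)-2n$$

*units. For $\rho=1$, the bound also holds for every first-order SLRNN that tracks this FSM.*

*Proof.* See Appendix 1.

**Corollary 2.** *If $g$ is a polynomial of degree $d\ge2$, then*

$$\tfrac1{89}\,n^{d/(d-1)}-2n\;\le\;N_g(n)\;\le\;(d-1)\,n^{d/(d-1)} .$$

*For fixed $d$ and fixed $1<\rho<\infty$, the worst-case size for recognition with spread $\rho$ is also $\Theta(n^{d/(d-1)})$. For unrestricted recognition it is $\Omega(n^{1+1/(2d-2)})$. Alphabets of at most $n^3+3n$ symbols suffice for these lower bounds.*

*Proof.* Take $\ell=n^3$ in Theorem 3. In Theorem 1, take $k=d-1$ and $r=\lfloor kn^{1/k}\rfloor$, so that $\binom{r+k}k\ge((r+k)/k)^k\ge n$. □

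For quadratics, we can find the leading constant for tracking and the exact order for unrestricted recognition. The second part uses the Borsuk–Ulam theorem: a continuous map from the unit sphere of a normed space of finite dimension $D$ to $\mathbb R^{D'}$, with $D'<D$, takes equal values at some pair of opposite points. Hatami *et al.* (2023) applied that theorem to a different problem of sign representation.

**Theorem 4.** *If $g$ is a polynomial of degree 2, then $(n-1)^2\le N_g(n)\le n(n-1)$. Moreover, every first-order SLRNN with this activation function that recognizes $F_n$ has at least $n(n-2)/2$ units.*

*Proof.* The upper bound is Theorem 1 with $k=1$ and $r=n-1$.

Suppose that $N$ units track $F_n$, so that $o(q,f,s)=s_{f(q)}$. Let $\chi_{qc}(f)$ be the indicator of $f(q)=c$. Write (6) for the vector $s$ that is positive only at $c$, and subtract (6) for the all-negative vector. This gives $\chi_{qc}(f)=A_c(y(q,f))$, where $A_c$ is affine and does not depend on $q$.

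In (5), the coefficient of $b_i(f)^2$ does not depend on $q$. Hence $\chi_{qc}-\chi_{1c}$ lies in the span of the $N+1$ functions $1,b_1(f),\dots,b_N(f)$. The constant $1$ and the indicators $\chi_{qc}$ with $c\ge2$ are linearly independent. So $1$ and the differences $\chi_{qc}-\chi_{1c}$ with $q,c\ge2$ are independent too, and $N\ge(n-1)^2$.

Now suppose that $N$ units recognize $F_n$. The real $n\times n$ matrices $X$ with zero row sums form a space of dimension $n(n-1)$. Write $x^+=\max(x,0)$, and give this space the norm

$$\|X\|=\max_q\sum_cX_{qc}^+=\tfrac12\max_q\sum_c|X_{qc}|.$$

For $\|X\|=1$, draw a random map $f$ by choosing its values independently, with

$$\Pr\nolimits_X[f(q)=c]=X^+_{qc}+\frac1n\Big(1-\sum_{c'}X^+_{qc'}\Big).$$

The expectation $\mathbb E_X\,\xi(f)\in\mathbb R^{2N+n}$ is continuous in $X$. If $2N+n<n(n-1)$, there is an $X$ with $\mathbb E_X\,\xi(f)=\mathbb E_{-X}\,\xi(f)$.

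Choose a row $q$ with $\sum_cX^+_{qc}=1$. Put $s_c=1$ if $X_{qc}>0$, and $s_c=-1$ otherwise. With probability one, $s_{f(q)}=1$ under $X$ and $s_{f(q)}=-1$ under $-X$. By (4), the two expectations of $o(q,f,s)$ have opposite signs. But $o(q,f,s)$ is affine in $\xi(f)$, so they are equal. This contradiction gives $2N+n\ge n(n-1)$. □

**Corollary 3.** *Let $g$ be continuous. First-order SLRNNs with $O(n)$ units track all $n$-state FSMs, over all finite alphabets, if and only if $g$ is not a polynomial. The same holds for recognition.*

*Proof.* Theorem 1 covers non-polynomials, and Corollary 2 covers degrees $d\ge2$. If $g$ is affine, each $p_s$ in (6) is constant. Let $f$ be the identity, and take $s$ with $s_1=1$ and $s_2=-1$. Then

$$o(1,f,s)+o(2,f,-s)=o(2,f,s)+o(1,f,-s),$$

which is a relation of the type in Theorem 1 of Alquézar and Sanfeliu (1995). By (4), its left side must be positive and its right side negative. So no network of any size tracks or recognizes $F_n$. □

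## 4 Stability and Insertion of Transitions

The networks of Theorem 1 assume exact arithmetic. For analytic non-polynomial $g$, doubling the size makes the codes attracting.

**Theorem 5.** *Let $g$ be analytic and not a polynomial. Every $n$-state FSM is tracked, with scalar codes, by a first-order SLRNN of $2n$ units that has the following property. For each $\Delta>0$ there is $\epsilon>0$ such that, if every activation is perturbed by at most $\epsilon$ at every step, then $|L(y^t)-z_{q_t}|\le\Delta$ for all strings and all $t$.*

*Proof.* Choose distinct real codes and replace $\Lambda$ by

$$\Lambda\varphi=\big(\varphi(z_q),\varphi'(z_q)\big)_{q\le n}\in\mathbb R^{2n}.$$

By Hermite interpolation, $\Lambda$ maps the polynomials of degree at most $2n-1$ onto $\mathbb R^{2n}$. It commutes with differentiation in $\lambda$ and $\beta$, and it does not annihilate the constant function. Therefore the proofs of Lemma 1 and of the analytic case of Lemma 2 apply with $2n$ in place of $n$. We obtain a network (3) whose maps $\varphi_a(z)=w_0+\sum_iw_i\,g(\lambda_iz+\beta_i(a))$ satisfy

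$$\varphi_a(z_q)=z_{\delta(a,q)},\qquad\varphi_a'(z_q)=0 .$$

After decreasing $\Delta$ if necessary, $|z-z_q|\le\Delta$ implies $|\varphi_a(z)-z_{\delta(a,q)}|\le\Delta/2$ for all $a$ and $q$. Choose $\epsilon$ with $\epsilon\sum_{i\ge1}|w_i|\le\Delta/2$, and use induction on $t$. □

The perturbed activations stay in a bounded set. Hence the weights may be replaced by sufficiently close rationals, and $g$ by a sufficiently fine discretization, and the state can still be read correctly at all times. We give no bound on the precision this requires.

The construction also suits the insertion of partial knowledge. In Corollary 1, the recurrent matrix has rank one, and it and the read-out depend only on $g$ and the codes. The machine is stored in the input weights, with one weight per transition when $g$ is analytic. A new symbol can be added without changing any existing weight. A transition can be revised by solving (2) again for its symbol, which leaves all other transitions between codes intact.

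## 5 Conclusions

Over unrestricted alphabets, and with real weights, a continuous activation function allows first-order SLRNNs of linear size exactly when it is not a polynomial. For the sigmoid, $n$ units track every $n$-state FSM, and this is optimal within a factor of two. For polynomials of degree $d\ge2$, exact tracking and recognition with a fixed spread $\rho>1$ take $\Theta(n^{d/(d-1)})$ units in the worst case. The lower bounds place no restriction on the weights, the encodings or the amount of state splitting.

Two gaps remain. One is the factor of two for the sigmoid. The other is unrestricted recognition with $d\ge3$, where the exponent lies between $1+1/(2d-2)$ and $1+1/(d-1)$. Our lower bounds also use alphabets that grow with $n$, so they do not determine the optimal size for a fixed alphabet.

## Appendix 1.

We prove Theorem 3 by bounding the dimension of one space of functions from above and from below. The upper bound adapts the linear algebra method of Rónyai *et al.* (2001), with separate degree counts for separate groups of variables. The lower bound uses two known facts.

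**(a)** A real square matrix $G$ satisfies $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\sum_{x,x'}G_{xx'}^2$. Indeed, $|\operatorname{tr}G|$ is at most the sum of the singular values, and the Cauchy–Schwarz inequality applies (cf. Alon 2009).

**(b)** If a real $R\times C$ matrix has no zero entry, and its matrix of signs has spectral norm $\omega$, then its rank is at least $\sqrt{RC}/\omega$ (Forster 2002).

**The machines.** Let $h$ be the power of two with $n\le h<2n$. Restrict the rows of a Hadamard matrix of order $h$ to the first $n$ columns. This gives a list $H$ of $h$ vectors in $\{-1,1\}^n$ such that

$$\frac1h\sum_{s\in H}s_cs_{c'}=\begin{cases}1&\text{if }c=c'\\0&\text{otherwise.}\end{cases}\tag{8}$$

For each tuple $\mathbf f=(f_1,\dots,f_\ell)$ of maps $S\to S$, consider the FSM with the symbols $\kappa_q$ $(q\in S)$, $\tau_s$ $(s\in H)$, and $\ell$ further symbols that act as $f_1,\dots,f_\ell$. State 1 is its start state and its only accepting state. It has at most $\ell+3n$ symbols, and its tests are the strings $\kappa_qf_a\tau_s$.

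Suppose that, for every $\mathbf f$, some network with at most $N$ units passes these tests with spread $\rho$. It suffices to show that $N$ satisfies the inequality of the theorem. Fix one such network for each $\mathbf f$, and pad it to exactly $N$ units. All its weights may depend on $\mathbf f$. Write $o_{a,q,s}(\mathbf f)$ for its output on $\kappa_qf_a\tau_s$.

Put $J=\ell n$ and $k=d-1$. There are $J$ pairs $(a,q)$ and $n^J$ tuples $\mathbf f$. Let $V$ be the space of functions of $\mathbf f$ spanned by the products

$$\prod_{a,q}o_{a,q,s(a,q)}(\mathbf f),\tag{9}$$

where a vector $s(a,q)\in H$ is chosen for each pair.

**Lower bound on the dimension.** We show that

$$\dim V\ge\mu^J.\tag{10}$$

Form the $n^J\times h^J$ matrix whose columns are the functions (9). By (4), the sign of an entry is $\prod_{a,q}s(a,q)_{f_a(q)}$. The matrix of signs is therefore the $J$-th Kronecker power of the $n\times h$ matrix $(s_c)$. By (8), it has spectral norm $h^{J/2}$. Fact (b) gives $\dim V\ge n^{J/2}$.

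If $\rho$ is finite, also define

$$\pi_{a,q,c}(\mathbf f)=\frac1h\sum_{s\in H}s_c\,o_{a,q,s}(\mathbf f).$$

By (4), $\pi_{a,q,f_a(q)}(\mathbf f)\ge1$. By (4), (8) and Bessel's inequality, $\sum_c\pi_{a,q,c}(\mathbf f)^2\le\rho^2$. Consider the square matrix

$$G_{\mathbf f,\mathbf f'}=\prod_{a,q}\pi_{a,q,f'_a(q)}(\mathbf f).$$

Expanding the product shows that each column of $G$ belongs to $V$. Each diagonal entry is at least 1. The sum of squares of row $\mathbf f$ is

$$\prod_{a,q}\sum_c\pi_{a,q,c}(\mathbf f)^2\le\rho^{2J}.$$

Fact (a) gives $\dim V\ge n^{2J}/(n^J\rho^{2J})=(n/\rho^2)^J$. This proves (10).

**Upper bound on the dimension.** For the network of $\mathbf f$, let $\theta(\mathbf f)$ list the entries of $W$, the output weights $v_1,\dots,v_N$, the numbers $u_i(q)$ and the numbers $b_j(\tau_s)$. Its length is

$$P=N(N+1+n+h)\le N(N+3n).$$

Let $\xi_a(\mathbf f)\in\mathbb R^{dN+n}$ be the vector (7) of the symbol $f_a$ in that network. We treat the coordinates of $\theta,\xi_1,\dots,\xi_\ell$ as separate variables. Equations (5) and (6) then express $o_{a,q,s}$ as a polynomial in $\theta$ and $\xi_a$, and this polynomial is the same for all $\mathbf f$.

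Its degree in $\xi_a$ is at most $k$, as seen in Section 3.3. For its degree in $\theta$, note that $W_jy(q,f_a)$ has degree at most $d+1$ in $\theta$, by (5). Each bracket in $p_s$ is a linear combination of terms $(W_jy)^i\,b_j(\tau_s)^l$ with $l\ge1$ and $i+l\le d$. Such a term has degree at most $(d+1)i+l\le di+d\le d^2$. Including the factor $v_j$, the degree in $\theta$ is at most $D=d^2+1$.

A product (9) thus has degree at most $DJ$ in $\theta$, and degree at most $kn$ in each $\xi_a$. Counting monomials, and using $dN+n+kn=d(N+n)$, we obtain

$$\dim V\le\binom{P+DJ}{P}\binom{d(N+n)}{kn}^{\ell}.\tag{11}$$

**Comparison.** If $P>J$, then $(N+2n)^2\ge N(N+3n)>\ell n$, so $N>\sqrt{\ell n}-2n$.

If $P\le J$, the first factor in (11) is at most $\binom{(D+1)J}{J}$. Apply $\binom xy\le(ex/y)^y$ to both factors, combine with (10), and take $J$-th roots:

$$\mu\le e(d^2+2)\left(\frac{e\,d\,(N+n)}{kn}\right)^{k}.$$

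For $d\ge2$ we have $d/k\le2$ and $e(d^2+2)\le(6e)^k$. Therefore

$$\mu^{1/k}\le12e^2\,\frac{N+n}{n}<89\,\frac{N+n}{n},$$

so $N>n\mu^{1/k}/89-n$. In both cases the inequality of the theorem holds. □
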